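# Sharp Stepsize, Rate and Accuracy of Adam under PL Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Full-batch Adam is known to converge linearly on smooth functions satisfying the Polyak-Łojasiewicz (PL) inequality when its stepsize is small enough. We determine how small the stepsize must be, how fast the convergence is, and what happens at large stepsizes. Let $r=(1-\beta_1)/(1+\beta_1)$. An analysis that ignores the form of the preconditioner works up to $hL/\epsilon=2r$ and no further. For the usual values of $\beta_2$, Adam itself converges linearly up to $4/(1+r^2)$ and can fail at $4$. For $\beta_1=0.9$, its threshold lies between $3.988$ and $3.994$, whereas local stability allows $38$. Below the threshold, we give an explicit rate and a matching lower bound, which shows that momentum costs a factor $1/(1-\beta_1)$ in the worst case. For $h\gg\epsilon/L$, the worst-case limiting accuracy in dimension $d$, with PL constant $l$, has the exact order $(Lh)^2\big(d+(d/(1-\beta_1))^{2/3}\big)^2/l$.

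## 1 Introduction

We study the Adam algorithm [14] for the possibly non-convex problem
$$\min_{x\in\mathbb R^d} f(x).\tag{1}$$
On smooth PL functions, gradient-descent converges linearly for every stepsize below $2/L$, and this range cannot be enlarged (see [12] for background). Our aim is an equally precise account of Adam with constant parameters, under the following assumptions.

**Assumption 1.** $f$ attains its minimum $f_*$.

**Assumption 2.** $f$ is $L$-smooth, i.e., $\nabla f$ exists and is $L$-Lipschitz.

**Assumption 3.** For some $l\in(0,L]$ and all $x$, $\frac12\|\nabla f(x)\|^2\ge l(f(x)-f_*)$.

Besides the descent lemma and the bound $\|\nabla f\|^2\le2L(f-f_*)$, smoothness gives
$$f(y)-f(x)\le\tfrac12\langle\nabla f(x)+\nabla f(y),y-x\rangle+\tfrac L4\|y-x\|^2-\tfrac1{4L}\|\nabla f(y)-\nabla f(x)\|^2.\tag{2}$$
We also use the converse, known as the *interpolation theorem* [15, 19, 21]. Any family of points, gradients and values that satisfies (2) for all ordered pairs comes from an $L$-smooth function on the whole space.

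Write $g_k=\nabla f(x_k)$. Given $h,\epsilon>0$ and $\beta_1,\beta_2\in[0,1)$, Adam starts from $\mu_{-1}=\nu_{-1}=0$ and updates each coordinate $i$ by
$$\begin{aligned}\mu_{k,i}&=\beta_1\mu_{k-1,i}+(1-\beta_1)g_{k,i},\\ \nu_{k,i}&=\beta_2\nu_{k-1,i}+(1-\beta_2)g_{k,i}^2,\\ x_{k+1,i}&=x_{k,i}-p_{k,i}\,\mu_{k,i},\qquad p_{k,i}=\frac h{\sqrt{\nu_{k,i}}+\epsilon}.\end{aligned}\tag{3}$$
Replacing $p_{k,i}$ by a constant $\eta$ gives the Heavy-Ball method. Multiplying $f$ and $\epsilon$ by the same constant does not change the iterates, so $L$ can be normalized freely. Throughout, $F_k=f(x_k)-f_*$, $s_k=x_{k+1}-x_k$, and
$$\beta=\beta_1,\qquad\delta=1-\beta,\qquad r=\frac{1-\beta}{1+\beta},\qquad\eta_*=\frac4{1+r^2}=\frac{2(1+\beta)^2}{1+\beta^2}.$$
The letters $c,C$ denote positive constants, which are absolute unless stated otherwise.

We next review the existing guarantees. Chakrabarti and Baranwal [3] state linear convergence of Adam under the PL inequality, with a momentum parameter that is restricted at each iteration by the current gradient. Their stepsize bound and rate are not explicit. They observe that their argument does not use the update rule of the denominator, and propose it as a method for other variants of Adam. That observation is our starting point.

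Barakat and Bianchi treat the continuous-time limit when $(1-\beta_2)/(1-\beta_1)$ tends to at most $4$ [2], and obtain Łojasiewicz rates in discrete time for bounded, slowly increasing effective stepsizes [1]. Linear convergence with fixed momentum and small stepsizes is proved in [7] for wide networks and in [23] under a proximal PL condition. Vaswani et al. [20] obtain linear phases under non-uniform smoothness. These results give sufficient conditions. The sharp results are local. A minimizer with largest curvature $L$ is linearly stable when $hL/\epsilon<2/r$ [4, 16], and local rates can be accelerated [6, 13]. For Heavy-Ball on non-convex functions, the classical global condition is $\eta L<2$ [17, 22].

Our approach is as follows. When nothing is known about the denominators, we treat momentum as a delay, with a Lyapunov function of the kind used for asynchronous methods [18]. For Adam itself, we combine (2) with an exact algebraic identity. A denominator larger than $\epsilon$ leaves slack in this identity, and the slack pays for any later decrease of that denominator. For the lower bounds, we prescribe a trajectory, interpolate it, and add one variable that enforces the PL inequality.

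Our contributions are the following.

- For any exponentially decaying momentum weights and arbitrary matrix preconditioners, we find the exact stepsize threshold. It depends only on the mean age of the averaged gradients (Theorem 1).
- Adam converges linearly, with an explicit rate, when $hL/\epsilon<\eta_*$ and $\beta_2$ is not too small (Theorem 2). It can fail on an open set of initial points at a value below $4$ (Theorem 3). This determines the threshold within a factor $1+r^2$.
- The worst-case time to halve a small gap has order $\frac{\epsilon}{hl}+\frac{L}{l(1-\beta_1)}$ (Theorems 2 and 4).
- For the stepsizes $h\gg\epsilon/L$ used in practice, we find the worst-case limiting accuracy up to absolute constants (Theorem 5).

All our results concern exact gradients. A small gap between Theorems 2 and 3 remains when $\beta_1>0$. We do not determine Adam's threshold when $\beta_2$ violates condition (5) below.

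## 2 Linear convergence with arbitrary denominators

Consider the iteration
$$x_{k+1}=x_k-P_km_k,\qquad m_k=\sum_{j=0}^kw_{k,j}\,g_{k-j},\tag{4}$$
where the matrices $P_k$ are symmetric and the fixed weights $w_{k,j}\ge0$ sum to one over $j$. Suppose that there are $W_j\ge0$ and $\Lambda\ge1$ such that, for all $k\ge0$ and $j\ge1$,
$$\sum_{i\ge j}w_{k,i}\le W_j,\qquad T_j:=\sum_{i\ge j}W_i\le\Lambda W_j.$$
Then $\tau:=T_1$ bounds the mean age $\tau_k:=\sum_jjw_{k,j}$ of the gradients in $m_k$.

**Theorem 1.** *Let $\eta>0$ and $\sigma=1-L\eta(\tau+\frac12)$.*

*(i) Suppose that $\sigma>0$ and Assumptions 1–3 hold. For any matrices with $0\prec a_kI\preceq P_k\preceq\eta I$, however they are chosen,*
$$F_k\le F_0\prod_{j<k}\Big(1-\frac\sigma{\Lambda+2/(la_j)}\Big).$$

*(ii) Suppose that $\sigma<0$ and $\tau_k\to\tau$. There are $a>0$ and matrices $aI\preceq P_k\preceq\eta I$ for which (4) diverges exponentially on $f(x)=\frac L2\|x\|^2$ in $\mathbb R^2$.*

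*Proof.* (i) Let $D_k=m_k^\top P_km_k$, with $D_k=0$ for $k<0$, and let $E_k=\sum_{j\ge1}W_jD_{k-j}$. If $\tau=0$, all memory terms below are omitted. We have $\|s_k\|^2\le\eta D_k$ and $\|m_k\|^2\le D_k/a_k$. Summation by parts gives
$$\|g_k-m_k\|\le L\sum_{j=1}^kW_j\|s_{k-j}\|.$$
The descent lemma and Young's inequality then yield
$$F_{k+1}\le F_k-D_k+\tfrac{L\eta}2\big((1+\tau)D_k+E_k\big).$$
The sum $S_k=\sum_{j\ge1}T_jD_{k-j}$ satisfies $S_{k+1}=S_k+\tau D_k-E_k$ and $S_k\le\Lambda E_k$. Define $V_k=F_k+AS_k$ with $A=\frac{L\eta}2+\frac\sigma{2\tau}$. Then
$$V_{k+1}\le V_k-\tfrac\sigma2(D_k+E_k/\tau).$$
Since $L\eta\tau\le1$, Cauchy–Schwarz gives $\|g_k-m_k\|^2\le L^2\eta\tau E_k\le E_k/(a_k\tau)$. By Assumption 3 and $A\tau\le\frac12$,
$$V_k\le\Big(\frac1{la_k}+\frac\Lambda2\Big)(D_k+E_k/\tau).$$
The last two inequalities and $V_0=F_0$ prove (i).

(ii) Let $L=1$ and identify $\mathbb R^2$ with $\mathbb C$. Fix $0<\kappa<\tau+\frac12-\frac1\eta$ and put $\xi_k=\tau_k-\frac1\eta-\kappa$. For small $\theta>0$, define a trajectory by
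$$x_0=1,\qquad s_k=(\mathrm i\theta+\xi_k\theta^2)x_k.$$
The weights have exponential tails, because $T_{j+1}\le(1-1/\Lambda)T_j$. Hence $m_k=(1-\mathrm i\theta\tau_k+O(\theta^2))x_k$ uniformly in $k$, and
$$q_k:=-m_k-s_k/\eta=\big(\mathrm i/\theta+\kappa+O(\theta)\big)s_k.$$
For small $\theta$, this gives $\langle q_k,s_k\rangle\ge\frac\kappa2\|s_k\|^2$ and $\|q_k\|\le2\|s_k\|/\theta$. The real matrices
$$P_k=\Big(\frac I\eta+\frac{q_kq_k^\top}{\langle q_k,s_k\rangle}\Big)^{-1}$$
therefore have the required bounds, and $s_k=-P_km_k$. Finally, $\|x_{k+1}\|^2\ge(1+(1+2\xi_k)\theta^2)\|x_k\|^2$, and $1+2\xi_k$ has a positive limit. ∎

**Remark 1.** For Adam's momentum, constant or varying in $[0,\beta]$, take $W_j=\beta^j$ and $\Lambda=1/\delta$, and absorb the normalization of the weights into $P_k$. The threshold is then $L\eta=2r$. Part (i) gives $F_k\le F_0$, and hence $\|g_k\|\le\sqrt{2LF_0}$. So convergence is linear for every denominator that is at least $\epsilon$ and stays bounded on bounded gradients, provided $hL/\epsilon<2r$. This includes Adam with any $\beta_2$, with or without bias correction.

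**Remark 2.** The order $1-\beta$ is necessary even for scalar denominators. Take $f=x^2/2$ and $\eta>18\delta$, and start from $x=\mu=1$ with $p_k=\eta$. While the iterates stay in $[-2,1]$, we have $\mu_j\ge1-3\delta j$. Since $\eta\sum_{j\geq0}(1-3\delta j)_+\ge\eta/(6\delta)>3$, some iterate falls below $-2$. A long stretch with tiny $p_k$ maps $(x,\mu)$ almost to $(x,x)$. Alternating the two stretches gives a periodic linear iteration with spectral radius greater than one.

## 3 Linear convergence of Adam

Adam's denominator can grow suddenly, but it decreases slowly. This removes the factor $1-\beta_1$ from the threshold. We assume
$$\chi:=\frac{1-\beta_2}{\sqrt{\beta_2}}<\frac{r\eta_*^2}2=\frac{2(1-\beta)(1+\beta)^3}{(1+\beta^2)^2}.\tag{5}$$
This holds whenever $\beta_2\ge\max\{\beta_1,\frac14\}$. For $\beta_1=0.9$, it holds for all $\beta_2\ge\frac23$.

**Theorem 2.** *Consider Adam (3) under Assumptions 1–3 and (5), with $hL/\epsilon<\eta_*$. Define*
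$$\sigma=\Big(1-\frac{hL}{\eta_*\epsilon}\Big)\Big(1-\frac{2\chi}{r\eta_*^2}\Big),\qquad M=\epsilon+\sqrt{3LF_0}.$$
*Then, for every $x_0$ and all $k\ge0$,*
$$F_k\le3\cdot2^{-k/N}F_0,\qquad N=\frac{21}\sigma\cdot\frac M\epsilon\Big(\frac\epsilon{hl}+\frac L{l(1-\beta_1)}\Big).$$

*Proof.* Let $L=1$ and $\eta=h/\epsilon$. In Steps I and II we fix a coordinate and omit its index. Set $t_k=p_k/\eta_*\in(0,\eta/\eta_*]$, with $t_{-1}=t_0$, and
$$U_k=\frac{(\mu_{k-1}+\mu_k)^2}{4r},\qquad Z_k=t_k(1-t_k)\mu_k^2.$$

**Step-I: an identity.** By (2), $F_k-F_{k+1}$ is at least the sum over coordinates of $R_k(t_k)$, where
$$R_k(t)=\frac{t\eta_*}2\mu_k(g_k+g_{k+1})-\frac{t^2\eta_*^2}4\mu_k^2+\frac14(g_{k+1}-g_k)^2.$$
Write $(u,v,w)=(\mu_{k-1},\mu_k,\mu_{k+1})$, so that $\delta g_k=v-\beta u$ and $\delta g_{k+1}=w-\beta v$. With $\alpha=\eta_*\delta$, we claim that
$$\begin{aligned}4\delta^2R_k(1)&=2\alpha v(w+\delta v-\beta u)-\alpha^2v^2+\big(w-(1+\beta)v+\beta u\big)^2\\&=(1-\beta^2)\big[(v+w)^2-(u+v)^2\big]+\big(u-(1+\beta-\alpha r)v+\beta w\big)^2.\end{aligned}$$
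The coefficients of $u^2$, $w^2$ and $uw$ agree directly. Those of $uv$ and $vw$ agree because $\alpha(1+\beta^2)=2(1+\beta)(1-\beta^2)$. The remaining coefficient is checked at $u=v=w=1$, where the identity reads $4\alpha\delta=\alpha^2(1+r^2)$.

Since $1-\beta^2=\delta^2/r$, we obtain $R_k(1)\ge U_{k+1}-U_k$. Also,
$$R_k(t)=tR_k(1)+t(1-t)\frac{\eta_*^2}4\mu_k^2+\frac{1-t}4(g_{k+1}-g_k)^2.$$
Therefore
$$R_k(t_k)\ge t_k(U_{k+1}-U_k)+\frac{\eta_*^2}4Z_k.\tag{6}$$

**Step-II: the cost of a decreasing denominator.** We show that
$$(t_k-t_{k-1})U_k\le\frac\chi{4r}(Z_{k-1}+Z_k).\tag{7}$$
Only the case $t:=t_{k-1}<t':=t_k$ needs proof. We have $1/t_k-1=\eta_*\sqrt{\nu_k}/h+(\eta_*/\eta-1)$ and $\nu_k\ge\beta_2\nu_{k-1}$. Hence
$$\kappa:=\frac{1/t-1}{1/t'-1}\in(1,\beta_2^{-1/2}].$$
With $D=1+(\kappa-1)t\in[1,\kappa]$, we have $t'=\kappa t/D$ and $1-t'=(1-t)/D$. Thus
$$(t'-t)\Big(\frac1{t(1-t)}+\frac1{t'(1-t')}\Big)=(\kappa-1)\Big(\frac1D+\frac D\kappa\Big)\le\kappa-\frac1\kappa\le\chi.$$
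Cauchy–Schwarz applied to $(\mu_{k-1}+\mu_k)^2$ now gives (7).

**Step-III: a Lyapunov function.** Define
$$V_k=F_k+\sum_{i=1}^d\Big(t_{k-1,i}U_{k,i}+\frac\chi{4r}Z_{k-1,i}\Big).$$
By (6), (7) and $\eta_*\ge2$,
$$V_{k+1}-V_k\le-\Big(\frac{\eta_*^2}4-\frac\chi{2r}\Big)\sum_iZ_{k,i}\le-\frac\sigma2\sum_ip_{k,i}\mu_{k,i}^2.\tag{8}$$
Moreover, $V_0\le F_0+\frac14\|g_0\|^2\le\frac32F_0$. So $\|g_k\|^2\le3F_0$ for all $k$, and $a\le p_{k,i}\le\eta$ with $a=h/M$.

**Step-IV: the rate.** Fix $n\ge0$. From (8),
$$\Sigma:=\sum_{k\ge n}\|\mu_k\|^2\le\frac{2V_n}{\sigma a}.$$
The sequence $H_k=\langle\mu_{k-1},g_k\rangle$ tends to zero and satisfies
$$\begin{aligned}H_{k+1}-H_k&=\langle\mu_k,g_{k+1}-g_k\rangle+\delta(\|g_k\|^2-H_k)\\&\ge-\eta\|\mu_k\|^2+\tfrac\delta2\big(\|g_k\|^2-\|\mu_{k-1}\|^2\big).\end{aligned}$$
Summing over $k>n$ gives
$$\sum_{k>n}\|g_k\|^2\le(1+2\eta/\delta)\Sigma+2|H_{n+1}|/\delta.$$
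From $V_{n+1}\le V_n$ and $t_{n,i}\ge a/4$, we get $\|\mu_n+\mu_{n+1}\|^2\le16\delta V_n/a$ and $\|g_{n+1}\|^2\le2V_n$. Since $(1+\beta)\mu_n=\mu_n+\mu_{n+1}-\delta g_{n+1}$,
$$\frac{2|H_{n+1}|}\delta\le\Big(\frac{12}{\sqrt{a\delta}}+4\Big)V_n\le\Big(\frac6a+\frac{10}\delta\Big)V_n.$$
Assumption 3 therefore yields
$$\sum_{k>n}F_k\le\frac{(4+7\eta/\delta)V_n}{\sigma al}.$$
Next, $t_{k,i}\le\eta/\eta_*$, $1/r\le2/\delta$ and (5) give
$$\sum_{k>n}(V_k-F_k)\le\Big(\frac\eta\delta+\frac\eta2\Big)\Sigma\le\frac{3\eta V_n}{\delta\sigma a}.$$
Altogether, $\sum_{k>n}V_k\le TV_n$ with $T=10(1+\eta/\delta)/(\sigma al)\ge10$. As $V_k$ is non-increasing, it halves within every $\lceil2T\rceil\le N$ iterations. The bound $V_0\le\frac32F_0$ completes the proof. ∎

**Remark 3.** Step IV needs a bound on the denominators only from iteration $n$ onward. Since $\nu_k\to0$, the factor $M/\epsilon$ in the halving time eventually drops below $2$.

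**Remark 4.** The proof uses only $\beta_2\nu_{k-1,i}\le\nu_{k,i}\le\max_{j\le k}\|g_j\|^2$. It therefore covers AMSGrad, and also Heavy-Ball with $\chi=0$. For Heavy-Ball, it enlarges the classical range $\eta L<2$ to $\eta L<\eta_*$.

## 4 Optimality of the stepsize and the rate

Three lemmas turn prescribed trajectories into smooth PL functions. Building lower bounds by interpolating prescribed gradients is standard in performance estimation [10, 19]. The additional step here is Lemma 2.

**Lemma 1.** *Let the data $(x_k,g_k,f_k)$ satisfy (2) with constant $L'$, and let $\inf_{j\ne k}\|x_j-x_k\|>0$. For any $L''>L'$ and $\lambda\in[0,L']$, there is an $L''$-smooth $\phi\in C^\infty$ with $|\phi(x_k)-f_k|\le1$ and $\nabla\phi(x)=g_k+\lambda(x-x_k)$ near each $x_k$.*

*Proof.* Take an interpolant $\phi_0$, and let $q_k$ be the quadratic with value $f_k$ and gradient $g_k$ at $x_k$, and with Hessian $\lambda I$. Put $\rho=\|x-x_k\|$. Choose a fixed smooth cutoff $\zeta$ in the variable $(\log\rho)/R$, equal to $1$ for $\rho\le e^{-2R}$ and to $0$ for $\rho\ge e^{-R}$.

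Its first and second derivatives in $x$ are $O(1/(R\rho))$ and $O(1/(R\rho^2))$. Also, $q_k-\phi_0$ and its gradient are $O(\rho^2)$ and $O(\rho)$. So replacing $\phi_0$ by $\zeta q_k+(1-\zeta)\phi_0$ near each $x_k$ raises the smoothness constant by only $O(1/R)$. Take $R$ large, and convolve with a symmetric mollifier of radius less than $e^{-2R}/2$. ∎

**Lemma 2.** *Let $\phi\in C^\infty(\mathbb R^3)$ be $L'$-smooth, with $|\phi|\le S$ and $S\ge1$. Let $L>L'$ and $\gamma>0$. There are $R\ge S$ and $f\in C^\infty(\mathbb R^4)$ satisfying Assumptions 1–3 with $f_*=0$ and $l=c(L',L,\gamma)/S$, such that for $|w|\le1$:*

- *$2R\le f(x,w)\le4R$;*
- *$\nabla f(x,w)=(\nabla\phi(x),0)$ whenever $\|\nabla\phi(x)\|\ge\gamma$.*

*Proof.* Constants in this proof may depend on $L',L,\gamma$. The sets $\{\|\nabla\phi\|\ge\gamma\}$ and $\{\|\nabla\phi\|\le\gamma/2\}$ are at distance at least $\gamma/(2L)$. Mollifying an indicator gives a smooth $q:\mathbb R^3\to[0,1]$ that equals $1$ on the first set and $0$ on the second, with first and second derivatives bounded by $C$.

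Fix a smooth $\psi$ with $0\le\psi'\le1$, $\psi(w)=w$ on $[-1,1]$, and $\psi'=0$ outside $[-2,2]$. Fix a cutoff $\zeta$ equal to $1$ on $[-1,1]$ and $0$ outside $[-2,2]$. For a small constant $b$ and $N=C_1S$, with $C_1$ large depending on $b$, define
$$\Psi(x,w)=bw+\zeta(w/N)\big(\phi(x)-b\,q(x)\psi(w)\big).$$
Since $\|\nabla\phi\|\le2\sqrt{LS}$, we have $\|\nabla^2\Psi\|\le L'+Cb+C/C_1\le L$. Moreover, $\|\nabla\Psi\|\ge b/2$ everywhere:

- If $|w|\ge N$, then $\partial_w\Psi\ge b-C/C_1\ge b/2$.
- If $|w|<N$ and $\|\nabla\phi\|\le\gamma/2$, then $\partial_w\Psi=b$.
- Otherwise, $\|\nabla_x\Psi\|\ge\gamma/2-Cb\ge b$.

Let $R=2bN+S+2b$, so that $|\Psi|\le R$ for $|w|\le2N$. Fix a smooth convex $\Phi:\mathbb R\to\mathbb R$ with $\Phi(t)=t+3$ on $[-1,1]$, with a nondegenerate minimum of value $0$, and with $\Phi''$ a positive constant near $\pm\infty$. Then $(\Phi')^2\ge c\Phi$.

Set $f=R\,\Phi(\Psi/R)$. Where $|\Psi|\le R$, we have $f=\Psi+3R$. Elsewhere, $f=R\,\Phi(bw/R)$. So $f$ is $L$-smooth for small $b$, and it has the two listed properties. It attains the value $0$, and $\|\nabla f\|^2\ge cb^2f/R$. ∎

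**Lemma 3.** *Let $x_k=(z_k,y_k)\in\mathbb R\times\mathbb R^2$, $g_k\in\mathbb R^3$ and $f_k\in\mathbb R$ be finite or infinite sequences. Put $\Delta_k=z_{k+1}-z_k$ and $e_k=f_{k+1}-f_k-\langle g_k,s_k\rangle$. Suppose that $\inf_k\Delta_k>0$ and, for some $A,S\ge1$,*
$$1\le\|g_k\|\le A,\quad\|g_{k+1}-g_k\|\le A\Delta_k,\quad|e_k|\le A\Delta_k^2,\quad|f_k|\le S.$$
*Suppose also that $\|s_k\|\le A\Delta_k$ unless $g_0=\dots=g_k$.*

*Then there are $R\ge S$ and $f\in C^\infty(\mathbb R^4)$ satisfying Assumptions 1–3 with $L=L_0(A)\ge4$, $l=c(A)/S$ and $f_*=0$, such that $\nabla f(x_k,0)=(g_k,0)$ for all $k$, and $2R\le f(x,w)\le4R$ for $|w|\le1$.*

*Proof.* For $j<k$, we have $\|g_k-g_j\|\le A(z_k-z_j)$ and
$$|f_k-f_j-\langle g_j,x_k-x_j\rangle|\le\sum_{i=j}^{k-1}\big(\|g_i-g_j\|\|s_i\|+|e_i|\big)\le(A^2+A)(z_k-z_j)^2.$$
So (2) holds with a constant depending only on $A$. Apply Lemma 1.

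Within distance $2\sqrt S$ of $\{x_k\}$, the interpolant is $O_A(S)$ and its gradient is $O_A(\sqrt S)$. Multiply it by a cutoff that is supported in this neighborhood, equals $1$ within distance $\sqrt S$, and has first and second derivatives $O(S^{-1/2})$ and $O(S^{-1})$. The product is $O_A(1)$-smooth and bounded by $O_A(S)$. Now apply Lemma 2 with $\gamma=1$. ∎

We transfer examples from Heavy-Ball to Adam by scaling. The function $\varsigma^2f(x/\varsigma)$ has the same constants $L,l$ as $f$. Adam's iterates on it, divided by $\varsigma$, follow (3) on $f$ with
$$p_{k,i}=\frac{h/\epsilon}{1+\varsigma\sqrt{\nu_{k,i}}/\epsilon}.\tag{9}$$
As long as these iterates remain in a fixed bounded set, every step is a Heavy-Ball step with $\eta=h/\epsilon$, up to a uniform error $O(\varsigma)$.

For $n\ge2$, define
$$u_n=1-\cos\frac{2\pi}n,\qquad\eta_n=2-u_n+\sqrt{4-2u_n+u_n^2/r^2}.$$
Then $\eta_2=2/r$, and $\eta_n=4-\frac32u_n+O(u_n^2)<4$ for large $n$. The next proof uses roots-of-unity cycles, which Goujaud, Taylor and Dieuleveut [9] introduced for Heavy-Ball on strongly convex functions.

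**Theorem 3.** *Let $\beta_1,\beta_2\in[0,1)$ and $hL/\epsilon>\min_n\eta_n$. There are $f\in C^\infty(\mathbb R^4)$, satisfying Assumptions 1–3 for some $l>0$, and a nonempty open set of initial points from which Adam has $F_k\ge F_0/2>0$ for all $k$.*

*Proof.* Let $L=1$, fix $n$ with $\eta:=h/\epsilon>\eta_n$, and write $\theta=2\pi/n$ and $u=u_n$.

**Step-I: a cycle.** The Heavy-Ball recursion in $\mathbb C$ is solved by
$$\bar x_k=e^{\mathrm ik\theta},\qquad\bar\mu_k=\frac{1-e^{\mathrm i\theta}}\eta\,\bar x_k,\qquad\bar g_k=\omega\bar x_k,\qquad\omega=\frac{u/r-\mathrm i\sin\theta}\eta.$$
Assign the value $0$ to all $n$ points. For points whose indices differ by $j$, condition (2) with constant $L'$ becomes
$$\frac{\sin\theta}\eta\,|\sin j\theta|\le\Big(L'-\frac{|\omega|^2}{L'}\Big)\sin^2\frac{j\theta}2.$$
For $0<j<n$, we have $|\cot(j\theta/2)|\le\cot(\theta/2)$. Also, $\sin\theta\cot(\theta/2)=2-u$. So it suffices that
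$$2(2-u)\eta L'\le(\eta L')^2-u^2/r^2-u(2-u).$$
Equality holds at $L'=\eta_n/\eta<1$. Lemma 1, with $0<\lambda<\min\{L',2r/\eta\}$, gives a function $\phi_1$ whose smoothness constant is below $1$.

**Step-II: starting from zero momentum.** Run Heavy-Ball on $\frac\lambda2z^2$ from $z_0=Z>0$. By Theorem 1, $z_k\to0$ and $\sup_{k\ge1}|z_k|/Z<1$. This ratio does not depend on $Z$. Let $B$ be a smooth bump on $\mathbb R^2\times\mathbb R$ that equals $1$ near $(0,1)$ and vanishes near every $(x,z_k/Z)$ with $k\ge1$, and near $z=0$. Define
$$\phi_2(x,z)=\phi_1(x)+\frac\lambda2z^2+B\Big(\frac{x-\bar x_0}Z,\frac zZ\Big)\Big\langle\frac{\bar\mu_0}\delta-\bar g_0,\;x-\bar x_0\Big\rangle.$$
The last term has Hessian $O(1/Z)$, so the smoothness constant stays below $1$ for large $Z$. From $(\bar x_0,Z)$, the first planar momentum equals $\bar\mu_0$. Hence Heavy-Ball follows $(\bar x_k,z_k)$ exactly, and its gradients are bounded away from zero.

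Multiply $\phi_2$ by a logarithmic cutoff, as in Lemma 1, between the radii $e^R$ and $e^{2R}$. For large $R$, this makes the function bounded and keeps its smoothness constant below $1$. Apply Lemma 2 with $\gamma$ equal to half the infimum of the gradient norms along the trajectory.

**Step-III: passing to Adam.** Near the trajectory, the added variable $w$ does not move. Near the limiting cycle $(\bar x_k,0)$, deviations of the other variables and their momenta follow Heavy-Ball on $\frac\lambda2\|\cdot\|^2$. Since $0<\eta\lambda<2/r$, this linear map is a contraction in a suitable norm. A small neighborhood of the cycle is therefore invariant under the $O(\varsigma)$ errors in (9). By continuity over the finite initial part of the trajectory, Adam enters this neighborhood for small $\varsigma$ and all nearby initial points. The bounds $2R\le f\le4R$ of Lemma 2 give the claim. ∎

Let $\bar h$ be the supremum of the stepsizes below which Adam converges, from every initial point, on every $L$-smooth PL function. Under (5), Theorems 2 and 3 give
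$$\frac4{1+r^2}\le\frac{L\bar h}\epsilon\le\min_n\eta_n<4.$$
For $\beta_1=0.9$, the lower bound is $3.9889\ldots$ and $\eta_{49}=3.9937\ldots$. For $\beta_1=0$, the two bounds coincide at $2$.

**Theorem 4.** *There are absolute constants $c,\kappa_0>0$ with the following property. Let $L/l\ge\kappa_0$, $hL\le4\epsilon$ and $\beta_1,\beta_2\in[0,1)$. There are $f\in C^\infty(\mathbb R^4)$ satisfying Assumptions 1–3, and an initial point with $0<3LF_0\le\epsilon^2$, such that*
$$F_k\ge\frac{F_0}2\qquad\text{for all }k\le c\Big(\frac\epsilon{hl}+\frac L{l(1-\beta_1)}\Big).$$

*Proof.* It suffices to obtain each term separately. Take $f=\frac l2x_1^2$ and a small positive initial first coordinate $\xi$. While that coordinate is positive, it decreases by at most $hl\xi/\epsilon$ per step. This gives the claim for $k\le\epsilon/(4hl)$.

For the second term, normalize $L$ to $L_0(A)$, where $A$ is the absolute constant obtained below. Then $\eta=h/\epsilon\le1$. If $\eta<4\delta$, the first example already suffices. So assume $b:=\sqrt{\delta/\eta}\le\frac12$, and put $\theta=\sqrt{\eta\delta}$. Note that $\delta=b\theta$, $\theta\le\frac12$ and $\theta^2\le\delta$.

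Prescribe gradients in $\mathbb R\times\mathbb C$ by
$$g_k=\Big(-\max\{b,\min\{1,2-\theta k\}\},\;e^{\mathrm i(\theta k-1)_+}\Big).$$
The resulting Heavy-Ball steps are $s_k=\theta v_k$, where $v_k=\beta v_{k-1}-\theta g_k$ and $v_{-1}=0$.

The first component of $v_k$ lies in $(0,4]$. At $k_1=\lfloor1/\theta\rfloor$, it is at least $\theta(k_1+1)\beta^{k_1}\ge1-b\ge\frac12$. It remains at least $\frac12$, because its forcing is at least $\theta b=\delta$. The complex component is bounded by an absolute constant, by summing a geometric series and using $|1-\beta e^{-\mathrm i\theta}|\ge\beta\sin\theta\ge\theta/2$. Furthermore, $g_k$ is constant for $k\le k_1$, $1\le\|g_k\|\le\sqrt2$, and $\|g_{k+1}-g_k\|\le2\theta$.

Define $f_0=0$ and $f_{k+1}=f_k+\langle g_k,s_k\rangle$. Then
$$f_k-f_{k+1}=\delta\|v_k\|^2+\tfrac\beta2\big(\|v_k\|^2-\|v_{k-1}\|^2+\|v_k-v_{k-1}\|^2\big).$$
Since $\|v_k-v_{k-1}\|^2\le C\theta^2\le C\delta$, we get $|f_k|\le C(1+\delta k)$.

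Thus the data for $k\le K$ satisfy Lemma 3 with an absolute $A$ and $S=C(1+\delta K)$. For $K=\lfloor cL/(l\delta)\rfloor$ with $c$ small and $\kappa_0$ large, the resulting PL constant is at least $l$. Heavy-Ball stays in the hyperplane $w=0$ for $K$ steps. By (9), Adam stays in $|w|\le1$ for these steps when $\varsigma$ is small, and hence $F_k\ge F_0/2$. A small $\varsigma$ also ensures $3LF_0\le\epsilon^2$. ∎

So the halving time in Theorem 2 is optimal up to a constant factor when $M\le2\epsilon$ and $\sigma$ is bounded away from zero. In particular, no stepsize in the convergence range avoids the factor $1/(1-\beta_1)$. The local acceleration of [6, 13] has no counterpart in the global worst-case rate.

## 5 Adam with large stepsizes

In practice, $\epsilon$ is tiny and $h$ lies far above the threshold. We now determine how close Adam gets to the minimum in that regime. Let
$$\Gamma=d+\Big(\frac d{1-\beta_1}\Big)^{2/3}.$$

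**Theorem 5.** *Consider Adam (3) with $\max\{\beta_1,\frac14\}\le\beta_2<1$. There are absolute constants $c,C>0$ such that the following statements hold.*

*(i) Under Assumptions 1–3, for all $h,\epsilon>0$ and all $x_0$,*
$$\limsup_{K\to\infty}\frac1K\sum_{k<K}\|g_k\|\le CLh\Gamma,\qquad\text{and hence}\qquad\liminf_{k\to\infty}F_k\le\frac{(CLh\Gamma)^2}{2l}.$$

*(ii) Let $d\ge4$ and $\epsilon\le cLh$. For every $l$ that is small enough in terms of the other parameters, there are $f\in C^\infty(\mathbb R^d)$ satisfying Assumptions 1–3 and an initial point such that $F_k\ge c(Lh\Gamma)^2/l$ for all $k$.*

*Proof.* (i) If $\epsilon>Lh$, then $g_k\to0$ by Theorem 2. So assume $\epsilon\le Lh$. Write $[a_k]=\limsup_K\frac1K\sum_{k<K}a_k$, and define
$$b_{k,i}^2=\nu_{k,i}+\epsilon^2,\qquad b_k^2=\sum_i\nu_{k,i}+\epsilon^2.$$
Cauchy–Schwarz and $b_{k,i}^2\ge\beta^jb_{k-j,i}^2$ give
$$\frac{s_{k,i}^2}{h^2}\le\frac{\delta^2}{1-\sqrt\beta}\sum_{j=0}^k\beta^{j/2}\frac{g_{k-j,i}^2}{b_{k-j,i}^2}.\tag{10}$$
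The coefficients on the right sum to at most $4$. In particular, the steps are bounded and $b_k=O(k)$. As in [5], we use the logarithmic bound
$$(1-\beta_2)\frac{\|g_k\|^2}{b_k^2}\le1-\frac{\beta_2b_{k-1}^2}{b_k^2}\le\log\frac{b_k^2}{\beta_2b_{k-1}^2},$$
which also holds for each coordinate. Since $\log(1/\beta_2)\le2(1-\beta_2)$, telescoping and (10) give
$$\big[\|g_k\|^2/b_k^2\big]\le2,\qquad\big[\|s_k\|^2\big]\le8dh^2.\tag{11}$$

Next, substitute $\delta g_k=\mu_k-\beta\mu_{k-1}$ and use $p_{k,i}\le\beta_2^{-1/2}p_{k-1,i}$. Young's inequality gives
$$\sum_{k<K}p_{k,i}\mu_{k,i}g_{k,i}\ge\frac{1-\beta\beta_2^{-1/4}}\delta\sum_{k<K}p_{k,i}\mu_{k,i}^2\ge\frac34\sum_{k<K}p_{k,i}\mu_{k,i}^2.$$
The descent lemma, (11) and $p_{k,i}\ge h/(\sqrt2\,b_k)$ then imply
$$\big[\|\mu_k\|^2/b_k\big]\le CdLh.\tag{12}$$

For integers $k\ge n\ge1$, the vector
$$X_k=\frac{\mu_k-\beta^n\mu_{k-n}}{1-\beta^n}$$
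is a convex combination of the last $n$ gradients. So $\|g_k-X_k\|\le E_k:=L\sum_{j=1}^n\|s_{k-j}\|$, and therefore
$$\|g_k\|^2\le\|X_k\|^2+2\|g_k\|E_k.$$
Divide by $b_k$ and average. For the first term, use (12), $b_k\ge\beta_2^{n/2}b_{k-n}$ and $(1-\beta^n)^{-1}\le1+1/(n\delta)$. For the second, use Cauchy–Schwarz and (11). We obtain
$$Q:=\big[\|g_k\|^2/b_k\big]\le CLh\Big(d+\frac d{(n\delta)^2}+n\sqrt d\Big).$$
The choice $n=\lceil d^{1/6}\delta^{-2/3}\rceil$ gives $Q\le CLh\Gamma$.

Finally, the recursion for $b_k^2$ implies
$$b_k\le\sqrt{\beta_2}\,b_{k-1}+(1-\beta_2)\big(\|g_k\|^2/b_k+\epsilon\big).$$
Hence $[b_k]\le2(Q+\epsilon)$, and $[\|g_k\|]\le\frac12(Q+[b_k])\le CLh\Gamma$.

(ii) Normalize $L$ to $L_0(A)$, with the absolute constant $A$ obtained below. For small $c$, this gives $\epsilon\le h$. The function will depend on four orthonormal coordinates: $z=(x_1+\dots+x_{d-3})/\sqrt{d-3}$, the pair $y=(x_{d-2},x_{d-1})$, and $w=x_d$. We prescribe the gradients and let Adam generate the points.

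Give each of the first $d-3$ coordinates the constant gradient $-h$, and give $w$ the gradient $0$. Then $\Delta_k=z_{k+1}-z_k$ is positive and converges to $\sqrt{d-3}\,h^2/(h+\epsilon)$, which has order $\sqrt d\,h$. The $y$-gradient has constant norm $G\ge\sqrt d\,h$. It equals $Ge^{\mathrm i\pi/4}$ up to a time $k_1$, chosen so large that $\beta_2^{k_1}\le\delta/4$. Its later values depend on the following cases, where $c_1$ is a small absolute constant.

**Case-I: $d\delta^2>c_1$.** Take $G=dh$ and keep the $y$-gradient constant. Then $G\ge ch\Gamma$. For $k\ge k_1$, the $y$-steps are $O(h)$. The sequence $\langle g_k,s_k\rangle$ converges exponentially to a limit of size $O(dh^2)$.

**Case-II: $d\delta^2\le c_1$.** Take
$$n=\lceil d^{1/6}\delta^{-2/3}\rceil,\qquad\theta=2\pi/n,\qquad G=n\sqrt d\,h.$$
Again $G\ge ch\Gamma$. Here $n$ is large and $n\delta$ is small. After $k_1$, rotate the $y$-gradient by the angle $\theta$ at each step, so that $\|g_{k+1}-g_k\|\le2\pi\sqrt d\,h$.

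For both $y$-coordinates and $k\ge k_1$, summing a geometric series and using $1-\beta_2\le\delta$ gives $\nu_{k,i}=\frac{G^2}2(1+O(n\delta))$. Thus
$$p_{k,i}=\bar p\,(1+O(n\delta)),\qquad\bar p=\frac h{G/\sqrt2+\epsilon},$$
and the $y$-steps are $O(h)$. The $y$-momentum converges exponentially to $H$ times the $y$-gradient, where
$$H=\frac\delta{1-\beta e^{-\mathrm i\theta}},\qquad|H|\le Cn\delta,\qquad0\le\operatorname{Re}H\le C(n^2\delta^2+\delta).$$
So $\langle g_k,s_k\rangle$ converges exponentially to a periodic sequence. Its mean is at most
$$Cdh^2+ChG(n^2\delta^2+\delta)\le Cdh^2$$
in absolute value, by the choice of $n$ and $G$.

In both cases, let $-e$ be the limiting mean of $\langle g_k,s_k\rangle$. Define $f_0=0$ and
$$f_{k+1}=f_k+\langle g_k,s_k\rangle+e\,\mathbf 1_{\{k\ge k_1\}}.$$
This sequence is bounded, and $|e|\le C\Delta_k^2$ for $k\ge k_1$. In the variables $(z,y)$, the rescaled data $(x_k/G,\,g_k/G,\,f_k/G^2)$ therefore satisfy Lemma 3, with an absolute $A$ and every sufficiently large $S$.

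Take $S=c(A)/l$ and undo the rescaling. Viewing the function on $\mathbb R^d$ preserves $L$ and $l$. Adam reproduces the prescribed trajectory, along which $F_k\ge G^2S\ge c(h\Gamma)^2/l$. Undoing the normalization of $L$ completes the proof. ∎

**Remark 5.** In Case-II, two coordinates carry a large rotating gradient. Momentum averages most of it away, while the second moment keeps the denominator large, so these coordinates make little progress. Overshooting in the other coordinates cancels that progress exactly.

## 6 Summary

We described the worst-case behavior of full-batch Adam with constant parameters on smooth PL functions. A proof that applies to all matrix preconditioners reaches exactly the stepsize $2r\epsilon/L$. The slow decay of Adam's second moment raises the threshold to between $\eta_*\epsilon/L$ and $4\epsilon/L$. Below the threshold, halving a small gap takes order $\frac\epsilon{hl}+\frac L{l(1-\beta_1)}$ iterations. Far above it, the limiting accuracy has order $(Lh\Gamma)^2/l$. The exact value of the threshold inside the remaining interval, and equally sharp statements for stochastic gradients, are not settled here.
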